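# AN ELEMENTARY CONVERGENCE PROOF FOR THE GRAPH ALLEN-CAHN SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-implicit graph Allen-Cahn scheme is a standard method for partitioning data. The main theorem of [X. Luo and A. L. Bertozzi, *Convergence analysis of the graph Allen-Cahn scheme*] states that its iterates converge to a stationary point under a timestep restriction that does not depend on the graph. We give a short, self-contained proof that treats the three graph Laplacians and the fidelity term together. Monotonicity of a scalar cubic gives both boundedness and energy decay. A dimension count then gives convergence of the whole sequence, with no Łojasiewicz inequality and no assumption on the limit points. We also show that the uniformity condition imposed for the symmetric Laplacian cannot be dropped.

**Key words.** Allen-Cahn equation, graph Laplacian, semi-implicit scheme, convergence to equilibrium

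**AMS subject classifications.** 65K10, 65M12, 68T10

## 1. Introduction.

Many classification problems ask for a partition of a weighted graph that cuts little weight and respects a few known labels. Bertozzi and Flenner [2] proposed to find one by minimizing a graph Ginzburg-Landau energy, and Luo and Bertozzi [7] analyzed the resulting iteration. We first recall the setting.

Take a graph on the vertices $\{1,\dots,N\}$ with weights $w_{ij}=w_{ji}\ge 0$ and degrees $d_i=\sum_j w_{ij}$, and put $D=\operatorname{diag}(d_i)$. The unnormalized, random walk and symmetric Laplacians are

$$(L^u u)_i=\sum_j w_{ij}(u_i-u_j),\qquad L^{rw}=D^{-1}L^u,\qquad L^s=D^{-1/2}L^uD^{-1/2},$$

where the last two require $d_i>0$. We write $L$ for any of them.

Let $W(s)=\frac14(s^2-1)^2$, $\epsilon>0$ and $\eta\ge0$. The matrix $\Lambda=\operatorname{diag}(\lambda_i)$, with $\lambda_i\in\{0,1\}$, marks the labelled vertices, and $\phi\in[-1,1]^N$ holds the labels. The energy with fidelity is

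$$GL(u)=\sum_i\mu_i\Big[\frac\epsilon2\,u_i(Lu)_i+\frac1\epsilon W(u_i)+\frac\eta2\lambda_i(u_i-\phi_i)^2\Big].$$

Here $\mu_i=1$ for $L^u$ and $L^s$, and $\mu_i=d_i$ for $L^{rw}$. These are the usual weights that make $L$ self-adjoint, as the gradient formula [7, (1.8)] requires. The stationary points of $GL$ are the solutions of

$$R(u):=\epsilon Lu+\frac1\epsilon W'(u)+\eta\Lambda(u-\phi)=0, \tag{1.1}$$

and the scheme with timestep $dt>0$ is

$$u^{k+1}=u^k-dt\Big(\epsilon Lu^{k+1}+\frac1\epsilon W'(u^k)+\eta\Lambda(u^k-\phi)\Big). \tag{1.2}$$

The main result of [7], Theorem 3.4 there, asserts that $u^k$ converges to a stationary point whenever $\|u^0\|_\infty\le1$ and $dt$ is below a constant independent of $L$. For $L^s$ it assumes the uniformity condition

$$\max_i d_i\le r\min_i d_i, \tag{1.3}$$

which is used in [7] with $r=2$. We allow any $r\ge1$. For $L^u$ and $L^{rw}$ we assume nothing further about the degrees and set $r=1$. We prove the result, as Theorem 3.2 below, with the explicit constant

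$$c=\frac{\epsilon}{3r-1+\epsilon\eta}. \tag{1.4}$$

The argument in [7] combines a maximum principle with an energy estimate to obtain a bounded sequence with square summable increments. It then infers that the limit point is unique. This step needs more, as the sequence $\sin(\log k)$ shows, and the revised version [8] states convergence under an a posteriori condition. The standard way to complete such an argument is the Łojasiewicz gradient inequality [6]. See Attouch, Bolte and Svaiter [1] for forward-backward splitting, and [10, 13] for phase field schemes. This is the simplest complete route that we know of in earlier work, and it rests on a substantial theorem of real analytic geometry.

Our proof uses only one-variable calculus, compactness and linear algebra. We keep two ideas from [7]: proving an $L^\infty$ bound before an energy estimate, and conjugating $L^s$ to $L^{rw}$. We make the conjugation at the outset, so that there is only one case to treat. Set

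$$(m_i,z_i)=\begin{cases}(1,\,1)&\text{for }L^u,\\ (d_i,\,1)&\text{for }L^{rw},\\ \big(d_i,\,\sqrt{d_i/\min_j d_j}\,\big)&\text{for }L^s,\end{cases}$$

and let $M=\operatorname{diag}(m_i)$, $Z=\operatorname{diag}(z_i)$. In each case $1\le z_i^2\le r$ and $Z^{-1}LZ=M^{-1}L^u$. In the variable $x^k=Z^{-1}u^k$, the scheme (1.2) therefore reads

$$Ax^{k+1}=g(x^k), \tag{1.5}$$

where $g(x)=(g_1(x_1),\dots,g_N(x_N))$ and

$$(Ax)_i=x_i+\frac{\epsilon\,dt}{m_i}\sum_jw_{ij}(x_i-x_j), \tag{1.6}$$

$$g_i(s)=s-dt\Big[\frac{z_i^2s^3-s}{\epsilon}+\eta\lambda_i\Big(s-\frac{\phi_i}{z_i}\Big)\Big]. \tag{1.7}$$

We use the inner product $\langle x,y\rangle=\sum_i m_ix_iy_i$ and its norm $\|\cdot\|$. By symmetry of the weights,

$$\langle Ax,y\rangle=\langle x,y\rangle+\frac{\epsilon\,dt}2\sum_{i,j}w_{ij}(x_i-x_j)(y_i-y_j). \tag{1.8}$$

Thus $A$ is self-adjoint and $\langle Ax,x\rangle\ge\|x\|^2$. In particular $A$ is invertible, and the scheme is well defined.

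## 2. Maximum Principle and $L^\infty$ Bound.

The timestep restriction is used only in the following proposition.

**PROPOSITION 2.1 (Invariant Cube).** *Let $0<dt\le c$ and $\|u^0\|_\infty\le1$. Then each $g_i$ is nondecreasing on $[-1,1]$, and $x^k\in[-1,1]^N$ for all $k$.*

*Proof.* For $|s|\le1$,

$$g_i'(s)=1-dt\Big[\frac{3z_i^2s^2-1}{\epsilon}+\eta\lambda_i\Big]\ge1-\frac{dt}{c}\ge0.$$

Since $z_i\ge1\ge|\phi_i|$, the bracket in (1.7) is nonnegative at $s=1$ and nonpositive at $s=-1$. Hence $-1\le g_i(-1)\le g_i(s)\le g_i(1)\le1$ for $|s|\le1$.

We have $x^0\in[-1,1]^N$ because $z_i\ge1$. Suppose $x^k\in[-1,1]^N$. At a vertex $i$ where $x^{k+1}$ is largest, (1.6) gives

$$x_i^{k+1}\le(Ax^{k+1})_i=g_i(x_i^k)\le1.$$

In the same way, $x_i^{k+1}\ge g_i(x_i^k)\ge-1$ at a vertex where $x^{k+1}$ is smallest. □

## 3. Energy Method and Convergence.

The monotonicity of $g_i$ also gives energy decay, by the concave-convex argument of Eyre [4] and of Yuille and Rangarajan [12]. Define

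$$E(x)=\frac12\langle Ax,x\rangle-\sum_im_i\int_0^{x_i}g_i(s)\,ds.$$

**PROPOSITION 3.1 (Energy Decay).** *Let $0<dt\le c$ and $\|u^0\|_\infty\le1$. Then $E(x^k)$ is nonincreasing, and $x^{k+1}-x^k\to0$.*

*Proof.* Write $x=x^k$ and $y=x^{k+1}$. By Proposition 2.1, $g_i$ is nondecreasing between $x_i$ and $y_i$. So $\int_{x_i}^{y_i}g_i\ge g_i(x_i)(y_i-x_i)$, whichever endpoint is larger. Using $g(x)=Ay$ and (1.8), we get

$$\begin{aligned}E(x)-E(y)&\ge\tfrac12\langle Ax,x\rangle-\tfrac12\langle Ay,y\rangle+\langle Ay,y-x\rangle\\&=\tfrac12\langle A(y-x),y-x\rangle\ \ge\ \tfrac12\|y-x\|^2.\end{aligned}$$

Since $E$ is bounded on the cube, $E(x^k)$ converges, and the left side tends to zero. □

### 3.1. Convergence of the Whole Sequence.

We can now state the theorem of Luo and Bertozzi [7, Theorem 3.4] with its constant made explicit.

**THEOREM 3.2 (Main Convergence Result).** *Let $L$ be $L^u$ or $L^{rw}$, with $r=1$, or let $L=L^s$ on a graph satisfying (1.3). If $\|u^0\|_\infty\le1$ and*

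$$0<dt\le c=\frac{\epsilon}{3r-1+\epsilon\eta},$$

*then the sequence $u^k$ defined by (1.2) converges to a stationary point of $GL$.*

The remaining ingredient is that the scheme has only finitely many fixed points, on every graph and for all parameters. The count below is the standard one for polynomial systems whose leading terms are pure powers [3, Chapter 5, §3]. Hanzon and Jibetean [5] use it in polynomial optimization. For the double-well energy on a square lattice, Mehta, Hauenstein and Kastner [9, §III] obtain the number $3^N$ from Bézout's theorem.

**LEMMA 3.3 (Finitely Many Fixed Points).** *Each coordinate $x_i$ takes at most $3^N$ values on the set $S=\{x\in\mathbb R^N: Ax=g(x)\}$.*

*Proof.* The cubic coefficient of $g_j$ is nonzero, so the $j$th equation defining $S$ expresses $x_j^3$ as an affine function of $x$. Hence a monomial divisible by some $x_j^3$ agrees on $S$ with a polynomial of lower total degree. By induction on the degree, every polynomial agrees on $S$ with a linear combination of the $3^N$ monomials whose exponents are all at most $2$.

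The $3^N+1$ functions $1,x_i,x_i^2,\dots,x_i^{3^N}$ are therefore linearly dependent on $S$. That is, all values of $x_i$ on $S$ are roots of a single nonzero polynomial of degree at most $3^N$. □

*Proof.* [Theorem 3.2] Every limit point of $x^k$ lies in $S$, since Proposition 3.1 gives

$$Ax^k-g(x^k)=A(x^k-x^{k+1})\to0.$$

Suppose that some coordinate $x_i^k$ does not converge. By Lemma 3.3 we can choose $t$ strictly between $\liminf_k x_i^k$ and $\limsup_k x_i^k$ so that no point of $S$ has $i$th coordinate $t$. There are infinitely many $k$ with $x_i^k\le t<x_i^{k+1}$. Along these indices $x_i^k\to t$, because the increments tend to zero. By compactness of the cube, a further subsequence of $x^k$ converges. Its limit lies in $S$ and has $i$th coordinate $t$, a contradiction.

Hence $u^k=Zx^k$ converges to some $u^*$. Letting $k\to\infty$ in (1.2) gives $R(u^*)=0$. □

*Remark:* For $r=1$ and $\eta=0$ we have $c=\epsilon/2$, the bound in [7, Proposition 3.3]. The monotonicity of $GL(u^k)$ stated there also holds throughout Theorem 3.2. Indeed,

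$$\partial_{x_i}E(x)=dt\,\frac{m_i}{z_i}R_i(Zx),\qquad \partial_{x_i}\big[GL(Zx)\big]=\mu_iz_iR_i(Zx),$$

and $m_i/(\mu_iz_i^2)$ does not depend on $i$. So $E(x)$ is a positive multiple of $GL(Zx)$ plus a constant.

## 4. A Counterexample without Uniformity.

The proof of the theorem is complete. The following example shows that, for $L^s$, no timestep works on all graphs, so (1.3) cannot be omitted.

**PROPOSITION 4.1 (Divergence on Stars).** *Let $\epsilon=1$, $\eta=0$, and fix any $dt>0$. Take $L=L^s$ on the star with $n$ leaves and unit weights, and let $u^0=(1,\dots,1)$. If $n$ is large enough, then $\|u^k\|_\infty\to\infty$.*

*Proof.* Write $h=dt$. Here $z_i^2=n$ at the center and $z_i^2=1$ at the leaves. Since $m_i=d_i$, we have $\|Ax\|_\infty\le(1+2h)\|x\|_\infty$. Thus (1.5) gives, for every vertex $i$,

$$(1+2h)\|x^{k+1}\|_\infty\ge hz_i^2|x_i^k|^3-(1+h)|x_i^k|. \tag{4.1}$$

Choosing $i$ to maximize $|x_i^k|$ shows that $\|x^{k+1}\|_\infty\ge2\|x^k\|_\infty$ whenever $\|x^k\|_\infty^2\ge5+3/h$. As $\|u^k\|_\infty\ge\|x^k\|_\infty$, it suffices to reach this threshold once.

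Since $W'(1)=0$, the first step is $Ax^1=x^0$. By symmetry, $x^1$ has a value $a$ at the center and a common value $b$ at the leaves, with

$$(1+h)a-hb=n^{-1/2},\qquad(1+h)b-ha=1.$$

Hence $a\to h/(1+2h)>0$ as $n\to\infty$. At the center and with $k=1$, the right side of (4.1) is $hna^3-(1+h)a$, which tends to infinity. So the second iterate passes the threshold for large $n$. □

## 5. Discussion.

The proof of Theorem 3.2 consists of a change of variable, Propositions 2.1 and 3.1, Lemma 3.3 and a crossing argument. The last is a one-dimensional form of Ostrowski's observation that a bounded sequence with vanishing increments has a connected set of limit points [11]. Each tool is classical and is proved here in the form needed. The contribution is their combination, which simplifies the earlier route in two ways.

First, the single inequality $g_i'\ge0$ replaces the separate forward-step estimates for the different Laplacians and for the fidelity term [7, Lemmas 2.4 and 2.8, Propositions 2.6, 2.7 and 2.9]. It also yields energy decay, so there is no second timestep condition from a proximal gradient estimate to check. The symmetric Laplacian with fidelity needs no extra work.

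Second, Lemma 3.3 replaces the Łojasiewicz inequality and the finite length argument that accompanies it. That machinery is designed for energies that may have a continuum of stationary points, and the graph Ginzburg-Landau energy never does. It remains useful for questions outside the theorem, such as rates of convergence and general analytic potentials, since Lemma 3.3 relies on the polynomial form of $W$. We have not addressed the separate results of [7] on spectral truncation and multiclass problems.
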